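# On the Almost Sure Energy Decay Rates of Constant-Coefficient Port-Hamiltonian Systems on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the energy decay of partially damped variational port-Hamiltonian systems with constant coefficients on an interval. In analytic families parametrized by the travel times of the waves, almost every asymptotically stable member is shown to be polynomially stable. For systems without lower-order terms we determine the exact exponent for almost all travel times and prove that it is rational. If one end is clamped, the exponent is given by a rank formula. For a connected simple network of strings with a damper, a fixed end and no undamped vertex of degree two, the worst-case energy of classical solutions is $t^{-d+o(1)}$ for almost all densities and tensions. Here $d$ is the minimum of the girth minus one and a connectivity number of the graph, and the decay is exponential if $d=\infty$.

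## 1. INTRODUCTION

Port-Hamiltonian models make it possible to read properties of a partial differential equation from a few matrices. For the Stokes–Dirac formulation this is developed in Jacob and Zwart (2012). For the variational formulation, whose states are displacements and momenta, Leitner et al. (2026) give matrix conditions for the generation of a contraction semigroup. Their conditions show that the energy cannot grow, but not how fast it decays.

If only some ports are damped, the decay is often slower than exponential and depends on arithmetic properties of the travel times. Trostorff and Waurick (2022) and Arora et al. (2024) reduce the question to the behaviour of a frequency-dependent matrix. Arora et al. evaluate it for an example with two travel times, where the energy decays like $t^{-1}$, up to logarithms, for almost all parameters and arbitrarily slowly for exceptional ones. For networks of strings, Dáger and Zuazua (2006) and Valein and Zuazua (2009) develop weighted observability estimates, which give decay rates once the weights are known. Ammari et al. (2025) characterize exponential stability under in-domain damping and Dirichlet conditions by a condition on the graph. We know of no formula for the optimal polynomial rate on a general network.

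Our aim is to find the rate for almost all parameters. For constant-coefficient systems of the class of Leitner et al., we bound it by a volume computed from a scattering matrix. Without lower-order terms we prove that this bound is exact, and we evaluate it for systems clamped at one end and for the networks described in the abstract. In particular, $r$ collocated dampers in general position acting on $n>r$ clamped strings give the energy decay $t^{-r+o(1)}$ for almost all travel times. With general lower-order terms we prove a guaranteed rate only.

The volume condition is a quantitative form of the Hale–Silkowski criterion, see Hale and Verduyn Lunel (1993). Averaging over phases on quantum graphs goes back to Barra and Gaspard (2000). Gnutzmann et al. (2013) and Colin de Verdière and Truc (2018) relate the proportion of narrow resonances to short cycles and to the dimension of the set of trapped modes, and Lemma 5(b) uses their idea. We also adapt the second moment method of metric Diophantine approximation and covering arguments in the style of Rudelson and Vershynin (2008).

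Section 2 collects the tools, and Section 3 describes the systems and their scattering matrix. Section 4 contains the main results and their proofs. Section 5 applies them to examples.

## 2. THEORETICAL BACKGROUND

### 2.1 Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbf 1=(1,\dots,1)$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality. The relations $\lesssim$ and $\asymp$ hold up to constants that are uniform on compact parameter sets. For an invertible generator $\mathcal A$ we put
$$E(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|^2 .$$
This is the largest energy at time $t$ of a classical solution with $\|\mathcal Ax(0)\|\le1$.

### 2.2 Functional Analytic Preliminaries

**Theorem 1** (Prüss 1984; Batty and Duyckaerts 2008; Borichev and Tomilov 2010). Let $\mathcal A$ generate a contraction semigroup on a Hilbert space and have no imaginary spectrum. Put $\mathsf m(\omega)=\max_{|s|\le\omega}\|(is-\mathcal A)^{-1}\|$ and let $\alpha>0$.

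- If $\mathsf m$ is bounded, the semigroup is exponentially stable.
- If $\mathsf m(\omega)=O(\omega^\alpha)$, then $E(t)=O(t^{-2/\alpha})$.
- If $\mathsf m(\omega)\gtrsim\omega^\alpha$ for all large $\omega$, then $E(t)\gtrsim t^{-2/\alpha}$ for all large $t$.

**Theorem 2** (Davies and Simon 2006). Every $N\times N$ contraction $U$ satisfies
$$\operatorname{dist}(1,\operatorname{spec}U)\le\cot\!\big(\tfrac{\pi}{4N}\big)\,\sigma_{\min}(I-U).$$

### 2.3 Geometric Preliminaries

Subanalytic always means globally subanalytic. We use three facts.

**(G1)** Subanalytic sets, and more generally sets definable in $\mathbb R_{\mathrm{an},\exp}$, are finite unions of manifolds. They obey the usual dimension formula for fibres, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty $Y$ (van den Dries and Miller 1996).

**(G2)** The volume of the members of a bounded subanalytic family is a polynomial in subanalytic functions of the parameters and their logarithms (Comte et al. 2000). It is therefore definable in $\mathbb R_{\mathrm{an},\exp}$. For a single parameter $\epsilon\downarrow0$ it is either eventually zero or $\asymp\epsilon^\lambda|\log\epsilon|^k$ with $\lambda$ rational.

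**(G3)** In a bounded subanalytic family, the $\rho$-neighbourhood of the boundary of a member has measure $O(\rho)$, uniformly for bounded $\rho$ (Yomdin and Comte 2004).

## 3. SYSTEM REPRESENTATION

For $q(t,\xi)\in\mathbb R^n$ and $\xi\in[0,1]$ we consider
$$M\ddot q=w_\xi-Bq_\xi-Aq-R\dot q,\qquad w=B^{\mathrm T}q+Cq_\xi, \tag{1}$$
$$(I-P)q_\partial=0,\qquad P(e_\partial+Tq_\partial+K\dot q_\partial)=0, \tag{2}$$
where $q_\partial=(q(1),q(0))$ and $e_\partial=(w(1),-w(0))$. All matrices are real and constant, and we make the assumptions of Leitner et al. (2026):

- $P$ is an orthogonal projector.
- $M,C,A,R,T,K$ are symmetric, with $M,C>0$, $R,T,K\ge0$ and $A\ge BC^{-1}B^{\mathrm T}$.
- The potential energy $\frac12\int_0^1(q^{\mathrm T}Aq+2q^{\mathrm T}Bq_\xi+q_\xi^{\mathrm T}Cq_\xi)\,d\xi+\frac12q_\partial^{\mathrm T}Tq_\partial$ is positive for every $q\neq0$ with $(I-P)q_\partial=0$.

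They prove that the system operator $\mathcal A$, acting on $(q,p)$ with $p=M\dot q$, is invertible and generates a contraction semigroup in the energy norm. This norm is equivalent to that of $W^{1,2}\times L^2$. The resolvent is compact, so asymptotic stability means that $\mathcal A$ has no imaginary eigenvalue.

A linear change of $q$ diagonalizes $M$ and $C$ simultaneously and preserves the class. We therefore write
$$M=\operatorname{diag}(Z_j\tau_j),\qquad C=\operatorname{diag}(Z_j/\tau_j),$$
with *impedances* $Z_j>0$ and *travel times* $\tau_j>0$. A *pure wave system* is one with $A=B=R=T=0$.

An *admissible family* is a family of systems as above, parametrized by $\tau$ in a compact box $Q\subset(0,\infty)^n$ with nonempty interior on which the $\tau_j$ are distinct. We require that $P$ is constant and that $Z,A,B,R,T,K$ are real analytic in $\tau$. Varying only the diagonal of $M$ gives such a family.

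Put $h=1/\omega$. For solutions proportional to $e^{i\omega t}$, the vector $y=(y_1,y_2)=(\omega q,w)$ satisfies $y_\xi=\omega Gy$, where
$$G=\begin{bmatrix}-hC^{-1}B^{\mathrm T}&C^{-1}\\-M+ihR+h^2(A-BC^{-1}B^{\mathrm T})&hBC^{-1}\end{bmatrix}.$$
With $u=(y_1(1),y_1(0))$ and $f=(y_2(1),-y_2(0))$, the boundary conditions become
$$(I-P)u=0,\qquad P(f+hTu+iKu)=0. \tag{3}$$

At $h=0$ the matrix $G$ has the simple eigenvalues $\pm i\tau_j$, with eigenvectors $(Z_j^{-1/2}e_j,\pm iZ_j^{1/2}e_j)$. These continue analytically in $(\tau,h)$ to eigenvalues $\pm(i\tau_j+h\nu_{\pm j})$ and eigenvectors $\mathsf y_{\pm j}$, which we normalize by $\operatorname{Im}(y_1^*y_2)=\pm1$.

For $a\in\mathbb C^{2n}$, let $b=S(\tau,h)a$ be the vector for which the boundary values
$$\begin{aligned}y(0)&=\sum_j\big(e^{-\nu_j/2}a_j\mathsf y_j+e^{\nu_{-j}/2}b_{-j}\mathsf y_{-j}\big),\\ y(1)&=\sum_j\big(e^{\nu_j/2}b_j\mathsf y_j+e^{-\nu_{-j}/2}a_{-j}\mathsf y_{-j}\big)\end{aligned} \tag{4}$$
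satisfy (3). For $\theta\in\mathbb T^n$, let $D(\theta)$ multiply the coordinates $\pm j$ by $e^{-i\theta_j}$. We define three functions of $(\tau,h,\theta)$:
$$U=D(\theta)S,\qquad\sigma=\sigma_{\min}(I-U),\qquad\gamma=1-\text{spectral radius of }U .$$

**Theorem 3.** For an admissible family there is $h_0>0$ such that $S$ is well defined, real analytic and contractive on $Q\times[0,h_0]$. For $\omega\ge1/h_0$, the number $i\omega$ is an eigenvalue of $\mathcal A$ exactly when $\sigma(\tau,1/\omega,\omega\tau)=0$, and otherwise
$$1+\|(i\omega-\mathcal A)^{-1}\|\asymp\sigma(\tau,1/\omega,\omega\tau)^{-1}. \tag{5}$$
If $R=0$, then $S(\tau,0)$ equals
$$S_0=\Big(2\hat Z^{1/2}\big(P(\hat Z+K)P\big)^{+}\hat Z^{1/2}-I\Big)\begin{bmatrix}0&I\\I&0\end{bmatrix},$$
where $\hat Z=\operatorname{diag}(Z,Z)$ and $^+$ denotes the pseudoinverse. For a pure wave system, $S=S_0$ for all $h$, the travel times need not be distinct, and the eigenvalue criterion holds for all $\omega>0$.

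The proof is given in Appendix A.

Write $\gamma_0(\theta)$ and $\sigma_0(\theta)$ for the functions belonging to $S_0$, and set
$$\lambda=\lim_{\epsilon\downarrow0}\frac{\log|\{\theta\in\mathbb T^n:\gamma_0(\theta)\le\epsilon\}|}{\log\epsilon}. \tag{6}$$
By (G2), $\lambda$ is rational or infinite, and it is infinite exactly when $\gamma_0$ has no zero. It depends only on $Z$, $P$ and $K$.

Since $U(\theta+s\mathbf 1)=e^{-is}U(\theta)$, the function $\gamma$ is constant on each *diagonal circle* $\{\theta+s\mathbf 1:s\in\mathbb T\}$, and $\sigma$ has at most $2n$ zeros there.

## 4. MAIN THEOREMS

### 4.1 The Decay Law

**Theorem 4.**

**(a)** In an admissible family, either no member is asymptotically stable, or there are $\alpha,\eta>0$ with
$$|\{(\tau,\theta)\in Q\times\mathbb T^n:\gamma(\tau,h,\theta)\le h^\alpha\}|=O(h^{1+\eta})\qquad(h\downarrow0). \tag{7}$$
Whenever (7) holds, almost every asymptotically stable member satisfies $E(t)=O(t^{-2/\alpha})$.

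**(b)** Consider a pure wave system with fixed $Z,P,K$. If $\lambda=0$, it is asymptotically stable for no $\tau$. If $\lambda=\infty$, it is exponentially stable for every $\tau$. Otherwise, for almost every $\tau\in(0,\infty)^n$, it is asymptotically stable and
$$E(t)=t^{-2\lambda+o(1)}\qquad(t\to\infty). \tag{8}$$

**(c)** If an admissible family has constant $Z,P,K$, with $R=0$ and $1<\lambda<\infty$, then (8) holds for almost every asymptotically stable member.

**Proof.** *Step 1: the alternative in (a).* Let $z_k$ be the eigenvalues of $U$. The function $\Phi=\prod_{k,l}(1-z_k\bar z_l)$ is real analytic in $(\tau,h,\theta)$. It has the same zeros as $\gamma$, and $|\Phi|\lesssim\gamma$.

Suppose $\Phi\not\equiv0$, and write $\Phi=h^k\Phi_1$ with $\Phi_1|_{h=0}\not\equiv0$. At every point with $h=0$, some derivative of $\Phi_1$ in $(\tau,\theta)$ is nonzero. By compactness and the van der Corput sublevel estimate, there is $c>0$ such that $|\{(\tau,\theta):|\Phi_1|\le\epsilon\}|\lesssim\epsilon^c$, uniformly for small $h$. Hence (7) holds for large $\alpha$.

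Suppose $\Phi\equiv0$. Fix $\tau$ and regard $U=U(\tau,1/\omega,\omega\tau)$ as a function of $\omega$. The polynomials $\det(zI-U)$ and $\det(I-zU^*)$ always have a common root, and their common roots are unimodular. Their monic greatest common divisor over the meromorphic functions of $\omega$ thus has positive degree and bounded, hence analytic, coefficients.

This gives a continuous unimodular eigenvalue $z(\omega)$, analytic off a discrete set. As $U$ is a contraction, a unit eigenvector $x$ for $z$ is also a left eigenvector, and so
$$z'/z=-i\sum_j\tau_j(|x_j|^2+|x_{-j}|^2)+O(\omega^{-2}).$$
Therefore $z$ passes through $1$, and $\mathcal A$ has an imaginary eigenvalue.

*Step 2: the guaranteed rate.* Assume (7), and let $\mathcal E_h=\{(\tau,\theta):\sigma\le c_0h^\alpha\}$ with $c_0=\tan\frac{\pi}{8n}$. By Theorem 2, a diagonal circle meets $\mathcal E_h$ only if $\gamma\le h^\alpha$ on it, and then in a set of length $O(h^\alpha)$. Thus $|\mathcal E_h|\lesssim h^{1+\alpha+\eta}$.

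We have to pass from independent phases to $\theta=\tau/h$. Define
$$v(\tau_0,h)=|\{\theta\in[0,2\pi)^n:(\tau_0+h\theta,\theta)\in\mathcal E_h\}|,$$
so that $\int v\,d\tau_0=|\mathcal E_h|$. By (G2) the set $\mathcal N=\{(\tau_0,h):v>h^{1+\alpha+\eta/2}\}$ is definable, and its slices at fixed $h$ have measure $O(h^{\eta/2})$.

The boundary of $\mathcal N$ in $\{h>0\}$ has dimension at most $n$. By (G1), the closure of this boundary meets $\{h=0\}$ in a null set. Around any other point of $\{h=0\}$, a small open half-ball is either contained in $\mathcal N$ or disjoint from it. The bound on the slices excludes the first case.

Consequently almost every point of $Q$ has a neighbourhood $Q'$ such that, for small $h$,
$$|\{\tau\in Q':(\tau,\tau/h)\in\mathcal E_h\}|\le h^n\sum_k v(2\pi hk,h)\lesssim h^{1+\alpha+\eta/2}.$$
The sum runs over the $O(h^{-n})$ lattice cubes that meet $Q'$. By Fubini's theorem, for almost every $\tau$ the function $\omega^\alpha$ is integrable over $\{\omega:(\tau,\omega\tau)\in\mathcal E_{1/\omega}\}$.

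The function $\omega\mapsto\sigma(\tau,1/\omega,\omega\tau)$ is Lipschitz. Each large $\omega$ with $\sigma\le\frac12c_0\omega^{-\alpha}$ therefore lies in an interval that contributes a fixed amount to this integral. Hence $\sigma\gtrsim\omega^{-\alpha}$ for large $\omega$, and Theorems 1 and 3 prove (a).

*Step 3: first consequences for (b).* Step 1 shows that $\lambda=0$ exactly when $\gamma_0\equiv0$, and that there is then an imaginary eigenvalue. If $\lambda=\infty$, then $\sigma_0$ is bounded below and Theorem 1 applies.

Let $0<\lambda<\infty$, so that $n\ge2$. The set $\{\gamma_0=0\}$ is null, and hence $\{\sigma_0=0\}$ has dimension at most $n-2$. Almost every ray $\{\omega\tau:\omega>0\}$ misses its periodic lift, which proves asymptotic stability. Step 2 applies to every $\alpha>1/\lambda$ and gives the upper bound in (8).

For the lower bound, fix $0<\alpha<1/\lambda$ and $\eta>0$ with $\alpha\lambda<1-4\eta$. For large $X$ put
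$$\epsilon=X^{-\alpha},\qquad\rho=X^{-1+2\eta},\qquad J_0=X^{1-\eta}.$$
We show that for all $\tau\in Q$ outside a set of measure $O(X^{-\eta/2})$ there is $\omega\asymp X$ with $\sigma_0(\omega\tau)\le2\epsilon$.

*Step 4: a target that every positive direction crosses.* Let $\tilde U=(1-\epsilon)D(\theta)S_0$ have eigenvalues $\tilde z_k$, and define on $\mathbb R^n$
$$\Psi(\theta)=2\sum_j\theta_j+2\sum_k\arg(1-\tilde z_k).$$
If $\Pi_j$ projects onto the coordinates $\pm j$, differentiation of $\operatorname{tr}\log(I-\tilde U)$ gives
$$\partial_j\Psi=\operatorname{Re}\operatorname{tr}\,\Pi_j(I+\tilde U)(I-\tilde U)^{-1}>0,\qquad\sum_j\partial_j\Psi=\sum_k\frac{1-|\tilde z_k|^2}{|1-\tilde z_k|^2}.$$
Each level set of $\Psi$ is thus a graph over the *base point* $(\theta_j-\theta_n)_{j<n}$. By monotonicity, a line with direction $\tau\in Q$ that passes within $\rho$ of a point of a level set crosses that level set within $O(\rho)$ of the point.

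A diagonal circle with $\gamma_0\le\epsilon$ contains a point where $U$ has an eigenvalue in $[1-\epsilon,1]$. For diagonal shifts $|s|\le\epsilon$ from this point, we have $\sigma_0\le2\epsilon$ and $\sum_j\partial_j\Psi\ge1/(9\epsilon)$. So $\Psi$ increases there by at least $2/9$.

Given a level, let $\mathcal B\subset[0,2\pi)^{n-1}$ be the set of base points above which the level set satisfies $\sigma_0\le2\epsilon$. Averaging over a bounded range of levels, we find one with
$$m:=|\mathcal B|\gtrsim|\{\gamma_0\le\epsilon\}|\gtrsim X^{-1+4\eta}.$$
The sets $\mathcal B$ belong to one subanalytic family. By (G3), removing the points within a large fixed multiple of $\rho$ from the boundary of $\mathcal B$ leaves a set $\mathcal B'$ of measure at least $m/2$.

Lift Lebesgue measure on $\mathcal B'$ to the level set, and project it to a measure $\mu$ on $\mathbb T^n$. Let $\varphi$ be the convolution of $\mu$ with a smooth mollifier of radius $\rho$. If $\varphi(\omega\tau)\ne0$, then $\sigma_0(\omega'\tau)\le2\epsilon$ for some $\omega'=\omega+O(\rho)$.

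*Step 5: most rays meet the target.* We first claim that, for integers $1\le l\le J$,
$$\sum_{k\in l\mathbb Z^n,\ |k|\le J}|\hat\mu(k)|^2\lesssim\frac Jl\,m\Big(m+\frac1l\Big). \tag{9}$$
Poisson summation with a bump function of nonnegative Fourier transform bounds the sum by a constant times
$$(J/l)^n\,(\mu\otimes\mu)\big\{\operatorname{dist}(\theta-\theta',\tfrac{2\pi}l\mathbb Z^n)\le1/J\big\}.$$
For fixed $\theta'$, the base point of $\theta$ must lie within $2/J$ of a translate of $\frac{2\pi}l\mathbb Z^{n-1}$. By (G3), at most $O(l^{n-1}(m+1/l))$ points of this translate are that close to $\mathcal B$. Each accounts for mass $O(J^{1-n})$, which proves (9).

Put $\Sigma(\tau)=\int_X^{2X}\varphi(\omega\tau)\,d\omega$ and expand $\varphi$ in a Fourier series. The constant term contributes $\Sigma_0\asymp Xm$. The frequencies $|k|>J_0$ contribute $O(X^{-1})$.

We integrate the square of the remaining part against a nonnegative weight that is at least $1$ on $Q$ and has its Fourier transform supported in the unit ball. A pair $k,k'$ contributes only where $|\omega k-\omega'k'|\le1$. This forces $|k\wedge k'|\le J_0/X<1$, so $k$ and $k'$ are parallel. The corresponding pairs $(\omega,\omega')$ have measure at most $2X/\max(|k|,|k'|)$.

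We use $2|\hat\mu(k)\hat\mu(k')|\le|\hat\mu(k)|^2+|\hat\mu(k')|^2$ and sum over the multiples $k'$ of $k/\gcd(k)$. We then group the vectors $k$ by their dyadic size $J$ and by $l=\gcd(k)$, and apply (9):
$$\begin{aligned}\int_Q|\Sigma-\Sigma_0|^2d\tau&\lesssim X^{-2}+X\log X\sum_{0<|k|\le J_0}\frac{\gcd(k)}{|k|}|\hat\mu(k)|^2\\&\lesssim X\log X\,\big(m^2J_0+m\log^2X\big)\ \lesssim\ X^{-\eta/2}\,\Sigma_0^2 .\end{aligned}$$
Chebyshev's inequality proves the assertion at the end of Step 3.

By the Borel–Cantelli lemma, almost every $\tau$ has the asserted property for all large dyadic $X$. By (5), $\mathsf m(\omega)\gtrsim\omega^\alpha$ for all large $\omega$. Theorem 1 and $\alpha\uparrow1/\lambda$ complete (b).

In (c) we have $\sigma=\sigma_0+O(1/\omega)$. Since $1/\lambda<1$, the bounds just obtained for $\sigma_0$ carry over to $\sigma$. $\blacksquare$

### 4.2 A Rank Formula

We now evaluate $\lambda$ for pure wave systems. Let $\Lambda$ be the real space of boundary data $(u,f)$ with
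$$u\in\operatorname{ran}P\cap\ker K,\qquad Pf=0 .$$
For component $j$, let $u_j^\pm$ and $f_j^\pm$ be the entry at $\xi=1$ plus or minus the entry at $\xi=0$. The boundary data of a free wave with phases $\theta_j=2\phi_j$ are characterized by
$$f_j^+\cos\phi_j+Z_ju_j^+\sin\phi_j=0,\qquad f_j^-\sin\phi_j-Z_ju_j^-\cos\phi_j=0. \tag{10}$$
A nonzero $x\in\Lambda$ satisfying (10) is called a *dark mode*. Let $\Delta(\theta)$ be the minimum norm of the left-hand sides of (10) over unit vectors $x\in\Lambda$.

**Lemma 5.**

(a) If $|\{\Delta\le\epsilon\}|\le\epsilon^{d+1-o(1)}$, then $2\lambda\ge d$. If there is no dark mode for any $\theta$, then $\lambda=\infty$.

(b) If $\{\Delta=0\}$ has dimension at least $n-d-1\ge0$, then $2\lambda\le d$.

**Proof.** (a) If $\sigma_0(\theta)\le\epsilon^2$, some free wave of norm one satisfies (3) up to $O(\epsilon^2)$. Free waves have $\operatorname{Im}(u^*f)=0$, so $u^*Ku=O(\epsilon^2)$. Taking real or imaginary parts gives $\Delta(\theta)\lesssim\epsilon$. Since $\Delta$ is Lipschitz, every diagonal circle with $\gamma_0\le\epsilon^2$ contains an interval of length $\epsilon$ on which $\Delta\lesssim\epsilon$. Both claims follow.

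(b) A dark mode gives $\sigma_0=0$, so $\{\Delta=0\}$ meets each diagonal circle in finitely many points. By (G1) it contains a manifold $Y$ of dimension $n-d-1$ on which the base point map is an embedding and the eigenvalue $1$ of $U$ has constant multiplicity. Near a point of $Y$, consider the modulus of the product of the eigenvalues close to $1$. It is smooth, is at most $1$, and equals $1$ on $Y$. Thus $\gamma_0\lesssim\operatorname{dist}(\cdot,Y)^2$ there, and diagonal invariance gives $|\{\gamma_0\le\epsilon^2\}|\gtrsim\epsilon^d$. $\blacksquare$

**A counting scheme.** We verify the hypothesis of (a) as follows. Let $\mathsf p(x)$ be the measure of the set of parameters for which $x$ satisfies (10) up to a large fixed multiple of $\epsilon$. The parameters are either $\theta$, or $(\theta,Z)$ with $Z$ in a compact box. If $x_0$ is a unit approximate solution, then every point within $\epsilon$ of the segment $[x_0,2x_0]$ is an approximate solution too. Fubini's theorem gives
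$$|\{\Delta\le\epsilon\}|\lesssim\epsilon^{1-\dim\Lambda}\int_{x\in\Lambda,\ 1/2\le|x|\le3}\mathsf p(x)\,dx. \tag{11}$$

Fix linear functionals $x_i$, called coordinates, that span the dual of $\Lambda$, and put $\langle t\rangle=\max(|t|,\epsilon)$. Divide the domain of integration into $\epsilon^{-o(1)}$ classes according to the dyadic sizes of the $\langle x_i\rangle$. In each contributing class choose a representative $x$ with $\mathsf p(x)>0$.

A coordinate is *active at level* $s\in(\epsilon,1)$ if $|x_i|>s$. Let $F_s\subset\Lambda$ be the common kernel of the inactive coordinates. Select a basis from the coordinates greedily, smallest first. Exactly $\dim F_s$ of its elements are active at level $s$, so the class has volume
$$\lesssim\epsilon^{\dim\Lambda}\exp\int_\epsilon^1\dim F_s\,\frac{ds}s .$$

Fix a large constant $\Gamma$. Call $s$ *regular* if $\Gamma\epsilon<s<1/\Gamma$ and no $|x_i|$ lies in $[s/\Gamma,\Gamma s]$. The other levels have bounded measure with respect to $ds/s$. At a regular level, any fixed functional that vanishes on $F_s$ is a combination of inactive coordinates, and so is $O(s/\Gamma)$ at $x$. In particular no active coordinate vanishes on $F_s$, and $F_s\ne0$.

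Suppose that each class admits a function $\mathsf c\ge0$ with
$$\mathsf p\le\epsilon^{-o(1)}\exp\Big(-\int_\epsilon^1\mathsf c(s)\frac{ds}s\Big),\qquad\mathsf c(s)-\dim F_s\ge d\ \text{ for regular }s, \tag{12}$$
where the $o(1)$ is uniform. Then (11) yields $|\{\Delta\le\epsilon\}|\le\epsilon^{d+1-o(1)}$.

**Theorem 6.** Consider a pure wave system clamped at $\xi=0$, that is, $P=\operatorname{diag}(P_1,0)$ and $K=\operatorname{diag}(K_1,0)$. For $H\subset\{1,\dots,n\}$ put
$$\Lambda_H=(\operatorname{ran}P_1\cap\ker K_1\cap\mathbb R^H)\times(\ker P_1\cap\mathbb R^H).$$
Then, for all impedances,
$$2\lambda=d:=\min\{|H|-\dim\Lambda_H:\ \Lambda_H\ne0\},$$
where $\min\emptyset=\infty$. If $0<d<\infty$, then $E(t)=t^{-d+o(1)}$ for almost all travel times.

**Proof.** Eliminating the force at $\xi=0$ replaces $\Lambda$ by $\Lambda_{\{1,\dots,n\}}$ and (10) by $f_j\sin\theta_j=Z_ju_j\cos\theta_j$. If $d=\infty$, there is no dark mode. Assume $d<\infty$.

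With the coordinates $u_j,f_j$ we have $\mathsf p(x)\lesssim\prod_j\epsilon/\max(|u_j|,|f_j|,\epsilon)$. We can therefore take $\mathsf c(s)=|H_s|$, where $H_s$ is the set of components with an active coordinate. At regular levels $0\ne F_s\subset\Lambda_{H_s}$, so (12) holds and $2\lambda\ge d$.

Let $H$ attain the minimum. Then a generic $x\in\Lambda_H$ has $(u_j,f_j)\ne0$ for all $j\in H$, and so determines $(\theta_j)_{j\in H}$ modulo $\pi$. Restrict $x$ to an open set on which the space of dark modes in $\Lambda_H$ at these phases has constant dimension $k$. The phases then fill a set $Y\subset\mathbb T^H$ of codimension $d+k$.

The two factors of $\Lambda_H$ are orthogonal in $\mathbb R^H$, so $d\ge0$. At a smooth point of $Y$ we can thus choose $k-1$ coordinate directions that are independent modulo the tangent space. Vanishing on one component is a single linear condition on a dark mode. Hence at each point of $Y$ some dark mode vanishes on the chosen components, and their phases can be changed freely. The same is true of the phases outside $H$. So $\{\Delta=0\}$ has codimension at most $d+1$, and Lemma 5(b) applies. $\blacksquare$

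### 4.3 Networks of Strings

Let the $n$ components be the edges of a connected graph without loops or parallel edges. Some leaves are fixed. At every other vertex the displacement is continuous and the forces balance, possibly including the force of a viscous damper with positive gain. This is a pure wave system. We make the following assumption.

**(N)** There is at least one fixed leaf and at least one damper, and no undamped vertex has degree two.

Undamped leaves are called *ends*, and all other vertices are called *nodes*. A *trap* is a connected subgraph $H$ with at least one edge in which every node of $H$ has degree at least two. An *exit* of $H$ is a node of $H$ that is damped or is incident with an edge outside $H$. The other nodes of $H$ are *interior*.

Let $\kappa$ be the least number of exits of a trap, and let $g$ be the girth, that is, the least number of edges of a cycle. Either number may be infinite, and (N) gives $\kappa\ge1$.

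**Theorem 7.** Assume (N) and put
$$d=\min(\kappa,\,g-1).$$
If $d=\infty$, the network is exponentially stable for all $(Z,\tau)$. Otherwise, for almost all $(Z,\tau)$, it is asymptotically stable and $E(t)=t^{-d+o(1)}$.

For given lengths, "almost all $(Z,\tau)$" means almost all densities and tensions.

**Proof.** Fixing a free end changes the sign of one reflection coefficient. This has the same effect on the spectrum of $U$ as shifting the phase of that edge by $\pi/2$. We may therefore assume that all ends are fixed.

Then $\Lambda$ consists of vertex values $u_v$ that vanish at ends and dampers, together with forces $f_{j,v}$ whose sum is zero at every node. The components of the support of a dark mode are traps, which settles the case $d=\infty$. Let $d<\infty$. By Theorem 4 it remains to show that $2\lambda=d$ for almost every $Z$.

*Step 1: the measure for one edge.* We use the counting scheme with parameters $(\theta,Z)$ and coordinates $u_j^\pm,f_j^\pm$. For one edge put $t_1=Z\tan\phi$ and $t_2=Z\cot\phi$. Then
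$$d\phi\,dZ\asymp|\sin\phi\cos\phi|\;d\log|t_1|\;d\log|t_2| .$$
Consider a region where $|\sin\phi|$ and $|\cos\phi|$ are fixed up to a factor of two. There each $\log|t_i|$ ranges over an interval of bounded length. The approximate relations (10) confine the two logarithms to sets of length $O(\epsilon/(\langle f^+\rangle|\cos\phi|))$ and $O(\epsilon/(\langle f^-\rangle|\sin\phi|))$.

The set where $|\sin\phi\cos\phi|<\epsilon^2$ has measure $O(\epsilon^2)$, and $O(|\log\epsilon|)$ regions cover the rest. The same argument applies with $u$ and $f$ interchanged. The edge therefore contributes to $\mathsf p$ a factor
$$\lesssim|\log\epsilon|\,\min\Big(\frac{\epsilon^2}{\langle f^+\rangle\langle f^-\rangle},\ \frac{\epsilon^2}{\langle u^+\rangle\langle u^-\rangle}\Big). \tag{13}$$

At a given level, let $k_j^u,k_j^f\in\{0,1,2\}$ count the active coordinates of each kind on edge $j$. We call $(k_j^u,k_j^f)$ the *type* of the edge. For each undamped node $v$, let $j(v)$ be an incident edge whose largest coordinate, in modulus, is smallest.

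On edge $j$ we take a geometric mean of the two bounds in (13), giving the second the weight $\frac12|\{v:j(v)=j\}|$. The first inequality in (12) follows with
$$\mathsf c=\sum_jk_j^f+\frac12\sum_{v}\big(k^u_{j(v)}-k^f_{j(v)}\big).$$

*Step 2: the structure of a regular level.* Fix a regular level $s$, and let $H$ be the set of edges with an active coordinate. We use two consequences of the approximate relations (10).

First, the types $(2,0)$ and $(0,2)$ do not occur, since they would make both $\sin\phi_j$ and $\cos\phi_j$ small.

Second, the components of $H$ are traps. Indeed, if $j$ were the only edge of $H$ at a node $v$, then $u_v$ and $f_{j,v}$ would vanish on $F_s$. They would be $O(s/\Gamma)$ at the representative, and by (10) so would all coordinates of $j$.

From now on we evaluate $u$ and $f$ at a generic point of $F_s$, where exactly the active coordinates are nonzero.

Edges with $k^u=1$ join nodes with equal nonzero $|u_v|$. They divide the nodes with $u_v\neq0$ into connected clusters. Let $\chi_v$ be the reciprocal of the size of the cluster of $v$, and put $\chi_v=0$ if $u_v=0$. The $u$-part of $F_s$ has dimension at most $\sum_v\chi_v$.

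Let $H^f$ be the graph of edges with $k^f\ge1$. Put $t_v=1$ for its nodes and $t_v=0$ for the other nodes. A linear dependence among the force balances on $H^f$ is a function on its vertices with two properties. It vanishes at ends and at both vertices of each edge with $k^f=2$, and it is preserved up to a prescribed sign along edges with $k^f=1$. Each component of $H^f$ carries at most one such function up to scaling. We call the component *closed* if it carries a nonzero one.

A closed component contains no end, and all its edges have $k^f=1$. The forces on its edges are nonzero and balance at each node, so it contains a cycle.

If $N_{\rm cl}$ is the number of closed components, the $f$-part of $F_s$ has dimension $\sum_jk_j^f-\sum_vt_v+N_{\rm cl}$. Therefore
$$\mathsf c-\dim F_s\ge\sum_v\beta_v-N_{\rm cl},\qquad\beta_v=t_v-\chi_v+\tfrac12\big(k^u_{j(v)}-k^f_{j(v)}\big), \tag{14}$$
where the last term of $\beta_v$ is omitted at damped nodes.

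*Step 3: the right-hand side of (14) is at least $d$.* Outside $H$ we have $\beta_v=0$. If $v\in H$ and $u_v=0$, every edge of $H$ at $v$ has $k^u\in\{0,2\}$, so $t_v=1$. This gives $\beta_v=1$ at exits, because at an undamped exit $j(v)$ lies outside $H$. It also gives $\beta_v\ge\frac12$ at interior nodes with $u_v=0$.

At interior nodes with $u_v\neq0$ we have the following bounds, since $k^u=1$ implies $\chi_v\le\frac12$.

| Type of $j(v)$ | $(2,2)$ | $(1,2)$ | $(2,1)$ | $(1,1)$ | $(1,0)$ |
|---|---|---|---|---|---|
| Lower bound for $\beta_v$ | $0$ | $0$ | $\frac32-\chi_v$ | $\frac12$ | $t_v$ |

Thus all $\beta_v$ are nonnegative, and $\beta_v\ge\frac12$ on closed components. If every closed component has at least two interior nodes, (14) is at least the number of exits of $H$, and hence at least $\kappa$.

Otherwise, let $\mathcal C$ be a closed component with at most one interior node. Every other closed component has at least three nodes and so makes a nonnegative net contribution to (14). It suffices to show $\sum_{v\in\mathcal C}\beta_v\ge g$. This is clear unless $\mathcal C$ has exactly $g$ nodes, one of which, $v$, is interior.

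In that case $\mathcal C$ is a shortest cycle and has no chord. Its two edges at $v$ lead to exits. By (N) there is a further edge at $v$. All such edges lie in $H\setminus H^f$ and so have type $(1,0)$. Hence $u_v\ne0$, $\chi_v\le\frac12$, and the two cycle edges have type $(2,1)$. The table gives $\beta_v\ge1$, as required.

This proves (12). Markov's inequality and the Borel–Cantelli lemma along dyadic $\epsilon$ give the hypothesis of Lemma 5(a) for almost every $Z$. So $2\lambda\ge d$.

*Step 4: a starting point for dark modes.* If $\theta_j=0$ on a shortest cycle, a constant force around it is a dark mode. Lemma 5(b) gives $2\lambda\le g-1$. It remains to treat a trap $H$ with $\kappa<g-1$ exits.

Call an edge positive if we impose $f_j^+=0$ on it, and negative if we impose $f_j^-=0$. The force balances then form a signed incidence matrix. By the description of dependences in Step 2, this matrix has full row rank exactly when every component contains an end or a cycle with an odd number of negative edges. This is the usual rank criterion for signed graphs. We claim that the signs can be chosen so that the rank is full after deleting any one edge of $H$.

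If $H$ has a bridge, make one edge negative in each 2-edge-connected component that contains a cycle. Each side of any bridge contains an end or such a component, and the claim follows.

Suppose $H$ has no bridge, and let $b$ be the dimension of its binary cycle space. If $b=1$, it has at least $g$ exits. If $b=2$, it has at least $g+1$ nodes, of which at most two are interior. Both cases contradict $\kappa<g-1$, so $b\ge3$.

The choices of signs give $2^b$ functionals on the cycle space. A choice fails only if its functional is zero or is that of a single edge. Suppressing vertices of degree two shows that the edges give at most $3b-3$ different functionals. Since $2^b>3b-2$, the claim holds.

The incidence matrix therefore has a kernel vector with no zero entry. Together with $u=0$ it defines a point $x_0$ of the space $\Lambda_H\subset\Lambda$ of data supported on $H$. This space has dimension $2n_H-\kappa$, where $n_H$ is the number of edges of $H$.

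Nonzero data on an edge satisfy (10) for some phase, which is then unique, exactly when
$$f_j^+f_j^-+Z_j^2u_j^+u_j^-=0. \tag{15}$$
By the rank property, the derivatives of these $n_H$ equations with respect to $f$ are independent at $x_0$. For every $Z$, their solutions near $x_0$ thus form a manifold $\mathcal M_Z$ of dimension $n_H-\kappa$. It depends analytically on $Z$, and on it the small values $u_v$ at interior nodes can be prescribed freely.

*Step 5: the dimension of the set of phases.* Divide the edges of $H$ into *blocks*. Each connected component $\mathcal U$ of the graph induced on the interior nodes gives one block, consisting of all edges incident with $\mathcal U$. Each remaining edge is a block by itself. We claim that for almost every $Z$, at the phases of a generic point of $\mathcal M_Z$, each block carries only a one-dimensional space of waves that vanish at exits and ends and balance at interior nodes.

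This is clear for a single edge. On an edge $vv'$ incident with $\mathcal U$, generic data have $u_v\ne\pm u_{v'}$, and
$$f_{j,v}=a_ju_v-b_ju_{v'},\qquad f_{j,v'}=a_ju_{v'}-b_ju_v,$$
with $a_j=Z_j\cot\theta_j$ and $b_j=Z_j/\sin\theta_j$. These equations express $a_j$ and $b_j$ rationally in $x$. The matrix $\mathcal L$ of the force balances on $\mathcal U$ is therefore a rational function of $x$, and $\mathcal Lu=0$.

Let $\Lambda'\subset\Lambda_H$ be the subspace on which the single-edge blocks obey their sign conditions. We exhibit a point of $\Lambda'$ where $\mathcal L$ has corank one. Take $u$ generic. Choose $b_ju_vu_{v'}>0$ on edges between interior nodes, and let all forces at exits be zero. The balances can then be solved for the $a_j$, working along a spanning tree of each $\mathcal U$ towards an edge that leaves it. Now $\operatorname{diag}(u)\mathcal L\operatorname{diag}(u)$ is the Laplacian of a connected graph with positive weights, and has corank one.

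So $\mathcal L$ has corank one generically on $\Lambda'$. For generic $u$, equation (15) can be solved for $Z_j$ on every edge incident with an interior node. Hence the manifolds $\mathcal M_Z$ sweep out an open subset of $\Lambda'$ when $Z$ ranges over any open set. Analyticity and Fubini's theorem prove the claim.

Restrict $\mathcal M_Z$ to an open set on which the claim holds and the space of dark modes in $\Lambda_H$ has constant dimension $k$. Its phases fill a set $Y\subset\mathbb T^{n_H}$ of dimension at least $n_H-\kappa-k$. By the claim there are at least $k$ blocks, and at each point of $Y$ some dark mode vanishes on $k-1$ prescribed blocks.

On $Y$, the phases of each of these blocks lie in a proper analytic subset, because for small positive phases a block has no nonzero wave of the above kind. Releasing these phases therefore raises the dimension by at least $k-1$. The phases outside $H$ are free as well. Thus $\{\Delta=0\}$ has dimension at least $n-\kappa-1$, and Lemma 5(b) gives $2\lambda\le\kappa$. $\blacksquare$

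## 5. EXAMPLES

**Boundary feedback.** Let $n$ strings be clamped at $\xi=0$ and subject to $Cq_\xi(1)=-K_1\dot q(1)$, where $K_1\ge0$ is singular and has no zero column. In Theorem 6 we have $P_1=I$, and $|H|-\dim\Lambda_H$ is the rank of the columns of $K_1$ indexed by $H$. Hence $d$ is the Kruskal rank of $K_1$, the largest $r$ such that any $r$ columns are independent.

In particular, $r<n$ collocated dampers in general position give $E(t)=t^{-r+o(1)}$ for almost all travel times. If $r\ge3$, Theorem 4(c) gives the same exponent for almost every asymptotically stable member of an admissible family with additional couplings $A,B,T$.

**Networks.** The following statements hold for almost all densities and tensions.

- A network satisfying (N) with a single damper and at least two edges has $E(t)=t^{-1+o(1)}$, whatever its size. The whole graph, without the damped edge if the damper is at a leaf, is a trap with one exit.
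- A chain of $r+1\ge2$ strings, fixed at both ends and damped at all $r$ junctions, has only one trap. Thus $E(t)=t^{-r+o(1)}$.
- Take a square grid with at least two rows and columns, and extend each row and column by one edge on both sides. Fix one leaf and damp all other leaves. Then $g=4$ and every trap contains a cycle. In the two extreme columns of this cycle, the highest and lowest nodes of the trap are four distinct nodes, of which at least three are exits. Hence $E(t)=t^{-3+o(1)}$.

## 6. CONCLUSIONS

For constant-coefficient variational systems on an interval, asymptotic stability implies polynomial stability for almost all travel times. For pure wave systems the exact exponent is rational and depends only on the impedances and the boundary conditions. For clamped systems and for networks satisfying (N), it can be found by computing ranks or by inspecting the graph.

Two questions remain open. We have not shown that the rate in Theorem 4(a) is optimal when the damping acts only through lower-order couplings, as it does in the Timoshenko example of Leitner et al. (2026). For networks with prescribed impedances, for instance all equal, our proofs give a rational almost sure exponent that is at most $g-1$ whenever the decay is polynomial, but they do not identify it with $d$.

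## Appendix A. PROOF OF THEOREM 3

*Contractivity.* Let $[y,\tilde y]=\frac1{2i}(\tilde y_1^*y_2-\tilde y_2^*y_1)$. Direct computation gives
$$[Gy,\tilde y]+[y,G\tilde y]=h\,\tilde y_1^*Ry_1 .$$
Put $r_k=|R^{1/2}(\mathsf y_k)_1|$. Applying this identity to the eigenvectors, whose eigenvalues are uniformly separated, we obtain
$$\operatorname{Re}\nu_k=r_k^2/2,\qquad|[\mathsf y_k,\mathsf y_l]|\lesssim hr_kr_l\quad(k\ne l).$$
For the boundary values (4) and small $h$, it follows that
$$\begin{aligned}[y,y]\big|_0^1&=\sum_k\big(e^{r_k^2/2}|b_k|^2-e^{-r_k^2/2}|a_k|^2\big)+O\Big(h\sum_kr_k^2(|a_k|^2+|b_k|^2)\Big)\\&\ge|b|^2-|a|^2 .\end{aligned}$$
Under (3) the left-hand side equals $-u^*Ku\le0$. Hence the $2n$ equations (3) determine $b$ uniquely and analytically, and $|b|\le|a|$.

*The matrix $S_0$.* If $R=0$, then at $h=0$ we have $[(\partial_hG)\mathsf y_k,\mathsf y_k]=0$, and so $\nu_k=0$. Let $\tilde a$ be $a$ with its two halves interchanged. Then (4) reads $u=\hat Z^{-1/2}(b+\tilde a)$ and $f=i\hat Z^{1/2}(b-\tilde a)$. Solving (3) gives $S_0$. For a pure wave system these formulas hold for all $\tau$ and $h$.

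*Eigenvalues.* The solutions of $y_\xi=\omega Gy$ are
$$y(\xi)=\sum_{j,\pm}x_{\pm j}\,e^{\pm(i\omega\tau_j+\nu_{\pm j})(\xi-1/2)}\,\mathsf y_{\pm j}.$$
In particular, the fundamental matrix and its inverse are uniformly bounded. The boundary values have the form (4) with $a=D(\omega\tau)b$. The defect in (3) is therefore $\asymp|b-Sa|=|(I-U)a|$, which gives the eigenvalue criterion.

*The upper bound in (5).* Let $(i\omega-\mathcal A)(q,p)=(r,s)$ and put $y=(\omega q+ir,w)$. Then $p=iMy_1$ and
$$y_\xi=\omega Gy+\begin{bmatrix}i(r_\xi+C^{-1}B^{\mathrm T}r)\\-s-ih(A-BC^{-1}B^{\mathrm T})r\end{bmatrix}.$$
Moreover, (3) holds up to $O(\|r\|_{W^{1,2}})$. Variation of constants gives $\|y\|_{L^\infty}\lesssim\sigma^{-1}\|(r,s)\|$, and the same bound follows for $\|(q,p)\|$.

*The lower bound in (5).* We may assume that $\sigma$ is small. Choose a homogeneous solution $q$ of unit energy whose boundary defect is $O(\sigma)$. The defect can be removed by changing $y(0)$ and $y(1)$ by $O(\sigma)$. Let $q^0$ and $q^1$ be the homogeneous solutions with these corrections as Cauchy data at $0$ and at $1$.

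Take a smooth function $\zeta$ that equals $1$ near $0$ and $0$ near $1$, and put $\tilde q=q+\zeta q^0+(1-\zeta)q^1$. The state $(\tilde q,i\omega M\tilde q)$ belongs to $\mathcal D(\mathcal A)$ and has norm $\asymp1$. Its image under $i\omega-\mathcal A$ contains only terms in which $\zeta$ is differentiated, and therefore has norm $O(\sigma)$. $\blacksquare$
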